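Claude

*Autonomous unpublished manuscript*

PAPER

# Ensemble versus Multiple Kernel Regressors: The Exact Worst-Case Error for Noise-Free Continuous Targets

**SUMMARY** Given $n$ kernels, one may average their regressors or average the kernels. We determine the best worst-case accuracy of both schemes for continuous kernels on $[0,1]^d$, $d\ge2$, with fixed convex coefficients, no noise and no regularization. The error is the limiting uniform error, maximized over continuous targets bounded by one and over dense input sequences, repetitions allowed. Its minimum over kernels and coefficients is exactly $\min\{1,2d/n\}$ for the ensemble kernel regressor. For the multiple kernel regressor it is $1$, the error of the zero predictor. Thus the ensemble can be the better scheme in this sense precisely when $n\ge2d+1$, and no finite ensemble converges in all cases. The main step shows that averaging cannot cancel instability: one strictly positive definite member makes the worst-case error of the ensemble infinite, whatever the other members are.

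***key words:*** *kernel regression, ensemble kernel regressor, multiple kernel regressor, Lebesgue constant, topological dimension*

## 1. Introduction

The ensemble kernel regressor is a convex combination of separately trained regressors. The multiple kernel regressor is trained once, with a convex combination of the kernels. Tanaka et al. [1], [2] compared them without noise, for targets lying in all the reproducing kernel Hilbert spaces (RKHS's) concerned. They proposed an invariant metric condition favoring the ensemble, and showed by examples that either scheme can win without it. Other comparisons concern hypothesis classes [3], random features [4], [5], and ridge fits on random trees, where the joint fit can have the better rate [6].

These results concern special targets or particular kernels, or they bound the complexity of a class. They leave open whether one scheme is intrinsically stronger when each may use its best kernels and coefficients, and the target is not assumed to lie in an RKHS.

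We answer this question for noise-free continuous targets. Let $E_e$ and $E_m$ be the worst-case limiting uniform errors of the ensemble and of the multiple kernel regressor (Definition 1). For $n$ continuous kernels on $[0,1]^d$, $d\ge2$, and coefficients that do not depend on the data, we prove

$$\min E_e=\min\{1,\,2d/n\},\qquad \min E_m=1. \tag{1}$$

For $n\ge2d+1$ we construct one family with $E_e=2d/n$ and $E_m=\infty$. Its members are not strictly positive definite, and this cannot be avoided: an ensemble with a strictly positive definite member has $E_e=\infty$. In particular, every finite ensemble of Gaussian, Laplace or Matérn interpolants diverges on some continuous target and some dense sequence.

Convergence for all continuous targets is governed by Lebesgue constants, as in Faber's theorem for polynomials [7]. For one kernel, Vazquez and Bect [8] pointed out that their boundedness was open. Bounds are known for certain kernels on well-distributed inputs [9]; see [10] for recent results and questions. The inconsistency theorems of [11], [12] rely on noise. A bound for one kernel does not by itself give a bound for ensembles, because large errors of the members may cancel. Excluding such cancellation, with no relation assumed among the kernels, is the main part of our proof.

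Several ideas are borrowed. Maps onto trees, and families in which each point is exceptional for at most $d$ members, come from the superposition theorems of Kolmogorov [13] and Ostrand [14]. Sternfeld [15] proved that $2d+1$ terms are necessary in those theorems. Our lower bound does not follow from his, since our kernels are not assumed to depend on one variable. We also use the smoothing property of the Radon transform [16] and a projection argument of Nöbeling's type [17].

The lower bounds allow repeated inputs, which have no effect when all kernels are strictly positive definite. Noise, regularization and data-dependent coefficients are not treated.

## 2. Mathematical Preliminaries

Let $\mathcal D=[0,1]^d$. All kernels are real, continuous and positive semidefinite. A kernel is *strictly positive definite* if its Gram matrices on distinct points are invertible. The RKHS of $K$ is $\mathcal H_K$, and $\xi(x)=K(\cdot,x)$ is the *feature* of $x$. The RKHS of a sum of kernels contains that of each summand [18]. The *rank* of $K$ on a set is the dimension of the span of its features there. A *cube* is an open cube with closure in $\mathcal D$.

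For a finite set $A$, let $P_A$ be the orthogonal projector onto $\operatorname{span}\xi(A)$, and put

$$\xi^A(x)=\xi(x)-P_A\xi(x),\qquad K^A(x,y)=\langle\xi^A(x),\xi^A(y)\rangle .$$

Then $K^A$ is a kernel with features $\xi^A$. We write $A+z$ and $A-z$ for adding and deleting a point. If $\xi(A)$ is linearly independent, define weights by $P_A\xi(y)=\sum_{u\in A}w_u(y;A)\xi(u)$. If $\xi^A(z)\ne0$, put $b^A(y,z)=K^A(y,z)/K^A(z,z)$. One Gram–Schmidt step gives

$$w_z(y;A+z)=b^A(y,z), \tag{2}$$

$$w_u(y;A)-w_u(y;A+z)=b^A(y,z)\,w_u(z;A)\quad(u\in A), \tag{3}$$

$$K^{A+z}(x,y)=K^A(x,y)-\frac{K^A(x,z)K^A(y,z)}{K^A(z,z)}. \tag{4}$$

A metric space is *zero-dimensional* if its relatively open and closed sets form a base. The empty space is included. We use four classical results.

**Theorem 1:** [19] A finite union of compact totally disconnected subsets of a metric space is totally disconnected. A cube in $\mathbf R^d$ is not a union of $d$ zero-dimensional sets.

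**Theorem 2:** [20] If a compact subset of $\mathbf R^d$, $d\ge2$, separates a point from infinity, then one of its connected components does so.

**Theorem 3:** [21] Given $r,c,m$, there is $N$ with the following property. If the subsets of $\{1,\dots,N\}$ of size at most $r$ receive $c$ colors, then on some $m$-element set the color of a subset depends only on its size.

**Theorem 4:** [22] Let $G$ be a symmetric nonnegative matrix with $G_{ij}\ge\min\{G_{ik},G_{kj}\}$ for all $i,j,k$, and $G_{ii}>G_{ij}$ for $j\ne i$. Then $G^{-1}$ exists, has nonpositive off-diagonal entries, and is diagonally dominant.

## 3. Formulation of Regression Problems

Let $X=(x_1,\dots,x_\ell)$ be a list of inputs, possibly with repetitions, with outputs $f(x_i)$. As in [1], the kernel regressor is

$$\hat f_{K,X}(y)=\sum_{i=1}^\ell w_i f(x_i),\qquad \boldsymbol w=G^+\boldsymbol k(y). \tag{5}$$

Here $G$ is the Gram matrix, $G^+$ is its Moore–Penrose inverse, and $\boldsymbol k(y)=(K(x_i,y))_i$. This regressor is the least squares fit of minimum norm in $\mathcal H_K$. The vector $\boldsymbol w$ is the shortest one with $\sum_iw_i\xi(x_i)=P_X\xi(y)$, and it equals $\lim_{\epsilon\downarrow0}(G+\epsilon I)^{-1}\boldsymbol k(y)$.

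For kernels $K_1,\dots,K_n$ and fixed $\alpha_p>0$ with $\sum_p\alpha_p=1$, the two regressors are

$$\hat f_e=\sum_p\alpha_p\hat f_{K_p,X},\qquad \hat f_m=\hat f_{K_u,X},\qquad K_u=\sum_p\alpha_pK_p .$$

**Definition 1:** The worst-case generalization error of the ensemble is

$$E_e=\sup_{f}\ \sup_{(x_i)}\ \limsup_{\ell\to\infty}\|\hat f_e-f\|_\infty .$$

Here $f$ is continuous with $\|f\|_\infty\le1$, the sequence $(x_i)$ is dense in $\mathcal D$, and the first $\ell$ inputs are used. The error $E_m$ is defined in the same way.

The zero kernel gives error $1$. Write $\hat f_e(y)=\sum_zt_z(y;X)f(z)$, where $z$ runs over the distinct points of $X$.

**Lemma 1:** At least one of the following holds.

1) For some continuous $f$ and some dense sequence, $\|\hat f_e\|_\infty$ is unbounded.
2) There are a list $X_0$ and a constant $\Lambda$ such that $\sum_z|t_z(y;X)|\le\Lambda$ for all $y$ and all lists $X$ extending $X_0$.

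**Proof** The norm of $f\mapsto\hat f_e$ on $C(\mathcal D)$ is $\sup_y\sum_z|t_z(y;X)|$. If 2) fails, alternately append the next point of a fixed dense sequence and a list that makes this norm exceed the next integer. The Banach–Steinhaus theorem then gives 1). □

## 4. Stability of a Single Kernel Regressor

We show that bounded weights at just one test point force a kernel to be one-dimensional on the region where the inputs lie.

For a finite linearly independent subset $F$ of a Hilbert space, let $|h|_F$ be the sum of the absolute coefficients of $P_Fh$ in the basis $F$. This is a seminorm in $h$, and

$$|\langle u,P_Fh\rangle|\le|h|_F\max_{v\in F}|\langle u,v\rangle|. \tag{6}$$

**Lemma 2:** Let $V$ be a compact subset of a Hilbert space $\mathcal H$, with $\langle g,v\rangle=1$ on $V$. Suppose that $|g|_F$, $|h_1|_F$ and $|h_2|_F$ are bounded over all independent finite $F\subset V$. Then the image of $V$ under $\Phi(v)=(\langle h_1,v\rangle,\langle h_2,v\rangle)$ has planar measure zero.

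**Proof** A continuous surjection of compact metric spaces has a Borel right inverse. Let $\psi:\Phi(V)\to V$ be one, extended by zero to $\mathbf R^2$. It is bounded and has compact support. For a unit vector $\theta$, put

$$R_\theta(t)=\int\psi(t\theta+s\theta^\perp)\,ds\in\mathcal H .$$

Then $\widehat R_\theta(\tau)=\widehat\psi(\tau\theta)$. By Plancherel's theorem in polar coordinates, $\int|\tau|\,\|\widehat R_\theta(\tau)\|^2d\tau<\infty$ for almost every $\theta$. Fix such a $\theta$ and write $R=R_\theta$. Since $|e^{ir\tau}-1|^2/r\le2|\tau|$, dominated convergence gives

$$\int\|R(t+r)-R(t)\|^2dt=o(r)\qquad(r\downarrow0). \tag{7}$$

Let $\lambda(t)$ be the length of $\Phi(V)\cap\{\theta\cdot z=t\}$. Take $0<r<1$ and $t$ with $\lambda(t+r)>0$, so that $t$ lies in a fixed bounded interval. Put $h=\theta_1h_1+\theta_2h_2-tg$. Then $|h|_F\le C$ with $C$ independent of $t$, $r$ and $F$.

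Let $V'$ consist of the points of $V$ at which $\langle h,v\rangle$ is $0$ or $r$. By Eq. (6), $\|P_Fh\|^2\le Cr$ for all independent finite $F\subset V'$. The same bound therefore holds for the projection onto the closed span of $V'$. This span contains $R(t+r)-R(t)$, whose inner product with $h$ is $r\lambda(t+r)$. Hence

$$r\,\lambda(t+r)^2\le C\,\|R(t+r)-R(t)\|^2 .$$

This is trivially true when $\lambda(t+r)=0$. Integrating and using Eq. (7) gives $\int\lambda^2=0$. □

**Lemma 3:** Let $\Omega$ be a compact subset of a Hilbert space, with $\langle g,v\rangle=1$ on $\Omega$. Suppose that $|g|_F\le C$ for all independent finite $F\subset\Omega$. Then each point of $\Omega$ has arbitrarily small open neighborhoods in $\Omega$ with totally disconnected boundary.

**Proof** Let $h\in\Omega$ and $\beta=\langle g-P_Fg,h\rangle\ne0$. Then $F+h$ is independent, and

$$P_{F+h}g=P_Fg+\beta\,\frac{h-P_Fh}{\|h-P_Fh\|^2}.$$

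Comparing the coefficients on $F$ yields

$$|\langle g-P_Fg,h\rangle|\;|h|_F\le2C\|h\|^2. \tag{8}$$

For $v_1\in F$, the vector $u=g-P_{v_1}g$ is orthogonal to $v_1$. By Eq. (6),

$$\|P_Fg-P_{v_1}g\|^2=\langle u,P_Fg\rangle\le C\|g\|\operatorname{diam}F .$$

Thus $P_Fg\to P_vg$ as $F$ shrinks to a point $v$. Distinct points of $\Omega$ are independent. The same argument therefore gives $P_{F+v'}g\to P_{\{v,v'\}}g$ for fixed $v'\ne v$, provided that $F+v'$ is independent.

Call $h\in\Omega$ *controlled at* $v$ if $|h|_F$ is bounded over the independent sets $F$ in some neighborhood of $v$. Let $N_h$ be the closed set where this fails. Since $P_vg=v/\|v\|^2$, Eq. (8) shows that $h$ is controlled at $v$ unless $\langle h,v\rangle=\|v\|^2$.

We claim that $\langle h,\cdot\rangle$ is injective on $N_h$. Otherwise there are distinct $v,v'\in N_h$ with

$$\langle h,v\rangle=\langle h,v'\rangle=\|v\|^2=\|v'\|^2 .$$

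Then $\langle v',v\rangle<\|v\|^2$. So $v'$ is controlled at $v$, and $F+v'$ is independent for independent $F$ near $v$. Moreover,

$$\langle P_{\{v,v'\}}g,h\rangle=\frac{\langle v+v',h\rangle}{\|v\|^2+\langle v,v'\rangle}>1=\langle g,h\rangle .$$

By Eq. (8) applied to $F+v'$, the quantity $|h|_{F+v'}$ is bounded. Since $|h|_F\le|h|_{F+v'}\max\{1,|v'|_F\}$, the vector $h$ is controlled at $v$. This contradiction proves the claim.

Now take $h_1,h_2\in\Omega$ and $\Phi$ as in Lemma 2. The compact sets $\Phi(N_{h_1})$ and $\Phi(N_{h_2})$ are graphs over the coordinate axes, so they are null. The rest of $\Omega$ is covered by countably many compact sets to which Lemma 2 applies. Hence $\Phi(\Omega)$ is null.

Let $(h_i)$ be dense in $\Omega$. The functions $f_i=\langle h_i,\cdot\rangle$ separate the points of $\Omega$, so they generate its topology. By Fubini's theorem, for each $i$ and almost every $t$, all the sets $f_j(\{f_i=t\})$ are null. Such a level set $\{f_i=t\}$ is totally disconnected. Finite intersections of sets $\{t<f_i<t'\}$, with such levels $t,t'$, form a base. Their boundaries are totally disconnected by Theorem 1. □

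**Lemma 4:** Let $d\ge2$, let $U$ be a cube, and let $g\in\mathcal H_K$ have no zero on $\overline U$. Suppose that $|g|_{\xi(F)}$ is bounded over all finite $F\subset\overline U$ with independent features. Then there is a zero-dimensional set $N\subset U$ such that every $y\in U\setminus N$ is a limit of points $x\ne y$ for which $\xi(x)$ is a nonzero multiple of $\xi(y)$.

**Proof** Put $\varphi(x)=\xi(x)/g(x)$. Lemma 3 applies to $\Omega=\varphi(\overline U)$. Let $N$ be the set of points of $U$ that are isolated in their fibers of $\varphi$. It remains to show that $N$ is zero-dimensional.

For $y\in N$, take a small open ball $O\ni y$ with $\overline O\subset U$ and $\varphi(y)\notin\varphi(\partial O)$. Choose an open neighborhood $V$ of $\varphi(y)$ whose closure misses $\varphi(\partial O)$ and whose boundary is totally disconnected. The boundary of $O\cap\varphi^{-1}(V)$ lies in $O\cap\varphi^{-1}(\partial V)$ and separates $y$ from infinity. By Theorem 2, one of its components $\Gamma$ does so too.

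The map $\varphi$ is constant on $\Gamma$, and $\Gamma$ has more than one point because $d\ge2$. Thus $\Gamma$ misses $N$. The component of $y$ in $\mathbf R^d\setminus\Gamma$ lies in $O$ and has boundary in $\Gamma$. Its intersection with $N$ is therefore open and closed in $N$. □

## 5. Analyses on Ensemble and Multiple Kernel Regressors

### 5.1 Instability Cannot Be Cancelled

In this subsection $W$ is a cube and $I\subset\{1,\dots,n\}$ is nonempty. Each $K_p$, $p\in I$, has infinite rank on every nonempty open subset of $W$. The index $p$ ranges over $I$. Put $a=\min_p\alpha_p$ and $\kappa=\max_{p,x}\|\xi_p(x)\|$.

A finite subset of $W$ is *generic* if its features are independent for every $p$. Subsets of generic sets are generic. The points that can be added to a generic set form a dense open set. We assume that

$$\sum_{z\in A}\Big|\sum_p\alpha_pw^p_z(y;A)\Big|\le\Lambda\qquad\text{whenever }A+y\text{ is generic}. \tag{9}$$

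Apply Eq. (9) at a test point $x$ to both $A$ and $A+y$, and subtract using Eq. (3). For generic $A+x+y$ we obtain

$$\sum_{z\in A}\Big|\sum_p\alpha_p\,b_p^A(x,y)\,w_z^p(y;A)\Big|\le2\Lambda. \tag{10}$$

The next two lemmas find configurations in which the inner sum in Eq. (10) has no negative term.

**Lemma 5:** There is a constant $M$ such that, for every $m$, some $N$ has the following property. If $A+z_1+\dots+z_N$ is generic, then there is a sublist of $(z_i)$ of length $m$ on which $|b_p^A(z_i,z_j)|\le M$ for all $p$ and all $i<j$.

**Proof** We may assume $m\ge n+3$, and we omit $A$ from the superscripts. Put $M_0=\sqrt{2\Lambda/a}$. For $i<j$ and a set $T$ of $t\le n+1$ points later than $z_j$, record the signs of $K_p^T(z_i,z_j)$ for all $p$. For $t=0$, also record which $p$ have $|b_p(z_i,z_j)|>M_0$. By Theorem 3, there is a sublist of length $m$ on which this record depends only on $t$. Denote the signs by $s_p(t)$.

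Take $i<j<k$, all before $T$, with $|T|=t\le n$. By Eq. (4),

$$K_p^{T+z_k}(z_i,z_j)=K_p^T(z_i,z_j)-\frac{K_p^T(z_i,z_k)K_p^T(z_j,z_k)}{K_p^T(z_k,z_k)} .$$

The subtracted term is nonnegative, and it vanishes if $s_p(t)=0$. So a zero sign stays zero and a negative sign stays negative. Hence each $s_p$ changes at most once. Conditioning does not increase diagonal values, so we also get

$$|b_p^T(z_i,z_j)|\ge|b_p(z_i,z_j)|\qquad\text{if }s_p(0)=-1 \tag{11}$$

for every set $T$ of at most $n+1$ later points of the sublist.

There is a $t\le n$ with $s_p(t+1)=s_p(t)$ for all $p$. For this $t$, the term $z=z_k$ of Eq. (10), together with Eq. (2), gives

$$\sum_p\alpha_p\,b_p^{T+z_k}(z_i,z_j)\,b_p^T(z_j,z_k)\le2\Lambda ,$$

and all summands are nonnegative. By Eq. (11) and homogeneity, every $p$ with $s_p(0)=-1$ has $|b_p(z_i,z_j)|\le M_0$ on all pairs. Finally, Eq. (9) gives $\sum_p\alpha_pb_p(z_i,z_j)\le\Lambda$. So the positive values are at most $M=(\Lambda+M_0)/a$. □

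Fix a member $q\in I$. For a test point $y$, write $r_p(A)=\xi_p^A(y)$. As a function, $r_p(A)(x)=K_p^A(x,y)$.

**Lemma 6:** There are a generic set $S+y$ and constants $\delta,C>0$ with the following properties. Put

$$D(A)=\max_p\|r_p(A)-r_p(S)\|,$$

and call $A$ *close* if $A+y$ is generic and $D(A)<2\delta$. Then every close $A$ has a point $z$ with $w_z^q(y;A)\ne0$, and

$$\sum_{z\in A:\ A-z\text{ close}}\ \sum_p|w_z^p(y;A)|\le C. \tag{12}$$

**Proof** Consider the pairs $(A,y)$ for which $A+y$ is generic and $P_A\xi_q(y)\ne0$. Two nearby generic points form such a pair. Let $\Sigma(A,y)$ be the set of patterns $s\in\{-1,0,1\}^I$ for which some $x\in W$ satisfies

$$s_pK_p^A(x,y)>0\qquad\text{for all }p\text{ with }s_p\ne0 .$$

Choose a pair $(S,y)$ for which $\Sigma=\Sigma(S,y)$ has the largest cardinality.

There are $c>0$ and open balls $O_s\subset W$, $s\in\Sigma$, such that $s_pr_p(S)\ge2c$ on $O_s$ whenever $s_p\ne0$. Choose $\delta$ so small that every close $A$ satisfies these inequalities with $c$ in place of $2c$, and also satisfies $P_A\xi_q(y)\ne0$. The latter gives the first assertion. By maximality, $\Sigma(A,y)=\Sigma$ for every close $A$.

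Let $A$ and $A-z$ be close. By Eq. (2), the sign pattern $s$ of $(w_z^p(y;A))_p$ is that of $(K_p^{A-z}(z,y))_p$. Therefore $s\in\Sigma(A-z,y)=\Sigma$. For each $s\in\Sigma$, choose $x_s\in O_s$ with $A+x_s+y$ generic. Every such $z$ with pattern $s$ then satisfies

$$\sum_p\alpha_pb_p^A(x_s,y)\,w_z^p(y;A)\ge\frac{ac}{\kappa^2}\sum_p|w_z^p(y;A)| .$$

Summing over $z$ by Eq. (10), and then over the at most $3^n$ patterns, proves Eq. (12). □

**Lemma 7:** There are a finite set $B\subset W$, a cube $U\subset W$ and a point $y$ such that the kernel $K_q^B$ and the function $g=K_q^B(\cdot,y)$ satisfy the assumptions of Lemma 4 on $U$.

**Proof** Take $S,y,\delta,C$ from Lemma 6, and suppose that the assertion is false. Fix

$$m\ge8\kappa^2/\delta^2,\qquad \epsilon=\min\{1,\ \delta/(2\kappa Mm)\}.$$

We construct successively close sets $A$ with $D(A)<\delta$, points $z_j$, members $p_j$ and numbers $\gamma_j>0$ with $\gamma_{j+1}\le\epsilon\gamma_j$. For the current $A$ and all $j$ chosen so far, they will satisfy

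$$|r_{p_j}(A)(z_j)|>\gamma_j,\qquad\|\xi_{p_j}^A(z_j)\|<2\gamma_j/\delta. \tag{13}$$

Start with $A=S$.

Given $A$, choose $x_*\in A$ with $w_{x_*}^q(y;A)\ne0$, and put $B=A-x_*$. By Eq. (2), $r_q(B)(x_*)\ne0$. For every sufficiently small cube $U\ni x_*$, the function $r_q(B)$ has no zero on $\overline U$, and $B+x$ is close for all $x\in\overline U$.

Suppose that $B\cup F$ were close for every nonempty $F\subset U$ with $(B\cup F)+y$ generic. Then $\sum_{z\in F}|w_z^q(y;B\cup F)|$ would be bounded, by Eq. (12) for $|F|\ge2$ and by compactness for $|F|=1$. These weights are the coefficients of the projection of $r_q(B)$ onto $\operatorname{span}\xi_q^B(F)$. By continuity, the bound would extend to all $F\subset\overline U$ with $\xi_q^B(F)$ independent. This is the assertion that we supposed false.

Hence there is a minimal nonempty $F\subset U$ such that $(B\cup F)+y$ is generic and $B\cup F$ is not close. It contains distinct points $x,z$. Put $A'=(B\cup F)-z$. By minimality, $A'$ is close, and so is $A'-u$ for every $u\in F-x-z$. The function $r_p(B+x)$ vanishes on $B+x$, so Eq. (12) gives

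$$\begin{aligned}\|r_p(A')-r_p(B+x)\|^2&=\sum_{u\in F-x-z}w_u^p(y;A')\,r_p(B+x)(u)\\&\le C\kappa\max_{u\in\overline U}\|\xi_p(u)-\xi_p(x)\| .\end{aligned}$$

As $U$ shrinks, the right side tends to zero, and the projectors for $B+x$ tend to those for $A$. Thus $r_p(A')\to r_p(A)$. Also $\|\xi_p^{A'}(z_j)\|\le\|\xi_p^{B+x}(z_j)\|$. For small $U$, therefore, $D(A')<\delta$ and Eq. (13) holds with $A'$ in place of $A$.

Since $A'+z$ is not close, some $p$ satisfies

$$\frac{|r_p(A')(z)|}{\|\xi_p^{A'}(z)\|}=\|r_p(A'+z)-r_p(A')\|>\delta .$$

Take $z$, $p$ and $\gamma=|r_p(A')(z)|/2$ as the next triple. Because $r_p(A')(x)=0$, the number $\gamma$ tends to zero as $U$ shrinks. This completes the inductive step.

Take $N$ from Lemma 5. After $nN$ steps, some $N$ of the points have the same member $p$. The inequalities in Eq. (13) are strict, so we may move these points slightly to make them generic together with the final $A$. Pass to the sublist given by Lemma 5.

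By Eq. (13), $\sigma_j=\|\xi_p^A(z_j)\|$ lies between $\gamma_j/\kappa$ and $2\gamma_j/\delta$. With suitable signs, the unit vectors $e_j=\pm\xi_p^A(z_j)/\sigma_j$ satisfy $\langle r_p(A),e_j\rangle>\delta/2$. For $i<j$,

$$|\langle e_i,e_j\rangle|=|b_p^A(z_i,z_j)|\,\sigma_j/\sigma_i\le2M\kappa\epsilon/\delta\le1/m .$$

Consequently $m\delta/2<\kappa\|\sum_je_j\|\le\kappa\sqrt{2m}$, contrary to the choice of $m$. □

### 5.2 The Lower Bound

We need one more lemma, on least squares. Write $X+Nx$ for the list $X$ followed by $N$ copies of $x$, and use the same notation for copies of a list.

**Lemma 8:** Let $K(y,y)>0$, let $X$ be a list not containing $y$, and put $L=\operatorname{span}\xi(X)$. Let $\pi(X)$ be the value at $y$ of the regressor for the constant target $1$.

1) Fix $N\ge1$ and let $x\to y$. If $\xi(y)\notin L$, then $\pi(X+Nx)\to1$. If $\xi(y)\in L$, then $\pi(X+Nx)=\pi(X)$ for those $x$ with $\xi(x)\notin L$, while along those with $\xi(x)\in L$,
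$$1-\pi(X+Nx)\to\frac{1-\pi(X)}{1+N\|\boldsymbol w\|_2^2},\qquad\boldsymbol w=G^+\boldsymbol k(y)\ne0 .$$
2) Let $f=-1$ on $X$ and $f(y)=1$, and let $X'$ be any list. As $N\to\infty$, the regressor for $X'+Ny+N^2X$, evaluated at $y$, tends to $-\pi(X)$ if $\xi(y)\in L$, and to $1$ otherwise.

**Proof** 1) In the first and third cases, the Gram matrix has the same rank as that of $X+Ny$. The Moore–Penrose inverse is then continuous, so the limit is $\pi(X+Ny)$. This equals $1$ in the first case, because the value at $y$ can be fitted freely. In the third case it is given by the Sherman–Morrison formula on $L$. In the second case, the shortest representation of $\xi(y)$ gives no weight to the copies of $x$.

2) Let $g_0$ be the least squares fit on $X$. If $\xi(y)\notin L$, modify it so that $g_0(y)=1$, without changing its values on $X$. Comparing the fit $g$ for the long list with $g_0$ gives

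$$N^2\sum_{x\in X}(g-g_0)(x)^2+N(g(y)-1)^2\le N(g_0(y)-1)^2+O(1).$$

If $\xi(y)\in L$, then $g-g_0\to0$ on $X$, and hence at $y$. Otherwise $g(y)\to1$. □

We now prove the main theorem.

**Theorem 5:** Let $d\ge2$. For any continuous kernels $K_1,\dots,K_n$ on $[0,1]^d$ and any fixed positive convex coefficients,

$$E_e\ge\min\{1,2d/n\},\qquad E_m\ge1 .$$

If at least one $K_p$ is strictly positive definite, then $\|\hat f_e\|_\infty$ is unbounded for some continuous target and some dense sequence, so $E_e=\infty$. If $K_u$ is strictly positive definite, then $E_m=\infty$.

**Proof** The statements about $E_m$ are the case $n=1$, applied to $K_u$. For the ensemble, we may assume alternative 2) of Lemma 1.

*Step 1: Removing members of finite rank.* By shrinking a cube $W$ finitely many times, we arrange that every member belongs to one of three classes:

- $I_0$: the features vanish on $W$;
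- $I_1$: the rank on $W$ is finite and $K_p(x,x)>0$ there;
- $I$: the rank is infinite on every nonempty open subset of $W$.

Enlarge $X_0$ so that $\xi_p(X_0)$ spans $\xi_p(W)$ for all $p\in I_1$.

Let $A+y$ be generic for the kernels $K_p^{X_0}$, $p\in I$, and train on $NX_0+A$. For $p\in I$, the weights on $A$ are those of $K_p^{X_0}$. For $p\notin I$, we can represent $\xi_p(y)$ by spreading fixed coefficients evenly over the $N$ copies of $X_0$. The shortest weight vector therefore has length $O(N^{-1/2})$. Letting $N\to\infty$ proves Eq. (9) for the kernels $K_p^{X_0}$, $p\in I$.

*Step 2: Every remaining member identifies nearby points.* The assumptions of Sect. 5.1 pass to smaller cubes. Apply Lemmas 7 and 4 to each $q\in I$ in turn, on nested cubes. We obtain a list $S$ extending $X_0$, a cube $U\subset W$ and zero-dimensional sets $N_q$ such that every $y\in U\setminus N_q$ is a limit of points $x\ne y$ with

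$$\xi_q(y)\in\operatorname{span}\big(\xi_q(S)\cup\{\xi_q(x)\}\big). \tag{14}$$

Shrink $U$ so that it misses $S$ and $\xi_p(y)\notin\operatorname{span}\xi_p(S)$ for all $y\in U$ and $p\in I$.

A strictly positive definite member belongs to $I$ and cannot satisfy Eq. (14). In its presence, alternative 2) is therefore impossible and alternative 1) holds. This proves the second assertion.

*Step 3: A point where $d$ members fail together.* Let $J$ consist of the $d$ members of $I\cup I_1$ with the largest coefficients, or of all of them if there are fewer. By Theorem 1, there is $y\in U$ outside every $N_q$ with $q\in J\cap I$.

Fix $\epsilon\in(0,1)$. By Lemma 8 1), we can choose a large $N$, and then $x_0\ne y$ near $y$, so that $X=S+Nx_0$ satisfies

$$|\pi_p(X)-1|<\epsilon\qquad(p\in I\cup I_1). \tag{15}$$

Indeed, the members of $I$ are in the first case of that lemma, and those of $I_1$ are in the third.

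For each $q\in J\cap I$, append one point $x$ satisfying Eq. (14). By the same lemma, Eq. (15) is preserved if $x$ is close enough to $y$. The final list $X$ does not contain $y$, and $\xi_q(y)\in\operatorname{span}\xi_q(X)$ for every $q\in J$.

Choose a continuous $f$ with $\|f\|_\infty=1$, $f(y)=1$ and $f=-1$ on $X$. Build a dense sequence by alternately appending the next point of a fixed dense sequence and a block $Ny+N^2X$ with $N$ sufficiently large. By Lemma 8 2), at the ends of these blocks the predictions at $y$ are asymptotically at most $-1+\epsilon$ for $p\in J$, and at most $1$ for every $p\in I\cup I_1$. They are zero for $p\in I_0$.

Put $\beta=\sum_{p\in I_0}\alpha_p$. Letting $\epsilon\downarrow0$, we conclude that

$$E_e\ge\beta+2\sum_{p\in J}\alpha_p\ge\beta+2(1-\beta)\min\{1,d/n\}\ge\min\{1,2d/n\}. \qquad\square$$

## 6. Examples

### 6.1 A Family Attaining the Bound

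Let $\Gamma=\{\sum_{i\ge1}4\epsilon_i5^{-i}:\epsilon_i\in\{0,1\}\}$. This Cantor set contains $0$ and $1$. Let $\nu$ be its natural nonatomic probability measure.

Define closed sets $Z_k\subset\mathbf R$, starting from $Z_0=\mathbf Z$. In each complementary interval $(c-\rho,c+\rho)$ of $Z_k$, add the points $c\pm t\rho$, $t\in\Gamma$, to obtain $Z_{k+1}$. The complementary intervals of $Z_k$ have length at most $2^{-k}$.

The set $Z=\bigcup_kZ_k$ is a countable union of affine copies of $\Gamma$. A difference of two such copies is covered by $4^j$ intervals of length $O(5^{-j})$ for every $j$, so $Z-Z$ is null. We can therefore choose $\omega_1,\dots,\omega_n$ such that the sets $Z+\omega_p$ are pairwise disjoint.

A *box of level* $k$ is a product of $d$ complementary intervals of $Z_k$. Enumerate the boxes of all levels as $B^1,B^2,\dots$. For $t\in\Gamma$, let $B^j_t$ be $B^j$ shrunk about its center by the factor $t$, with $B_0^j$ empty. Any two of the sets $B_t^j$ are nested or disjoint, because the endpoints of the sides of a shrunken level-$k$ box lie in $Z_{k+1}$.

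The function $\phi_j(x)=\nu\{t:x\in B_t^j\}$ is continuous, positive on $B^j$ and zero elsewhere. Put

$$K(x,x')=\sum_j2^{-j}\nu\{t:x,x'\in B_t^j\}=\sum_j2^{-j}\min\{\phi_j(x),\phi_j(x')\},$$

$$K_p(x,x')=K(x-\omega_p\mathbf 1,\,x'-\omega_p\mathbf 1). \tag{16}$$

These are continuous kernels.

**Theorem 6:** Use the kernels in Eq. (16) with $\alpha_p=1/n$. For every continuous $f$ and every input sequence, with closure $\mathcal D_0$,

$$\limsup_{\ell\to\infty}\ \max_{\mathcal D_0}|\hat f_e-f|\le\frac{2d}{n}\|f\|_\infty .$$

If $n\ge2d+1$, the pointwise median of the $n$ regressors converges to $f$ uniformly on $\mathcal D_0$. If $d\ge2$ and $n\ge d+1$, the multiple kernel regressor of the same family has $E_m=\infty$ for every choice of positive coefficients.

**Proof** Since the sets $B_t^j$ are nested or disjoint,

$$K(x,x')\ge\min\{K(x,x''),K(x'',x')\},\qquad K(x,x)\ge K(x,x').$$

Theorem 4 thus applies to the Gram matrix of $(y,x_1,\dots,x_\ell)$ plus $\epsilon I$. Let $Q$ be its inverse, with index $0$ for $y$. The entries of $(G+\epsilon I)^{-1}\boldsymbol k(y)$ are $-Q_{i0}/Q_{00}$. Letting $\epsilon\downarrow0$, the weights of each member satisfy

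$$w_i\ge0,\qquad\sum_iw_i\le1. \tag{17}$$

Call $y$ *good for* $p$ if none of its coordinates lies in $Z+\omega_p$. Every $y$ is good for all but at most $d$ members.

Let $y$ be good for $p$, and shift coordinates so that $\omega_p=0$. Then $y$ lies in arbitrarily small boxes $B^j$. For such a box,

$$g(x)=\min\{\phi_j(x),\phi_j(y)\}/\phi_j(y)$$

is a multiple of a feature of one summand of $K$. Hence $g\in\mathcal H_K$. Also $0\le g\le\mathbf 1_{B^j}$ and $g(y)=1$.

Let $y_\ell\in\mathcal D_0$ tend to $y$. The distance from $y_\ell$ to the first $\ell$ inputs tends to zero, so $\|\xi^X(y_\ell)\|\to0$. Consequently the weights at $y_\ell$ satisfy $\sum_iw_ig(x_i)\to1$. By Eq. (17), the weight inside $B^j$ tends to one and the weight outside tends to zero. As the box is arbitrarily small, $\hat f_{K_p,X}(y_\ell)\to f(y)$.

Each of the remaining members, at most $d$ in number, has error at most $2\|f\|_\infty$ by Eq. (17). The same reasoning applies along subsequences, so compactness of $\mathcal D_0$ proves the first two assertions.

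If $n\ge d+1$, every point is good for some member. The functions $g$ above belong to $\mathcal H_{K_u}$ and isolate any point of a finite set from the others. Thus $K_u$ is strictly positive definite, and Theorem 5 gives $E_m=\infty$. □

Independent samples from any distribution are almost surely dense in its support. The upper bounds of Theorem 6 therefore hold almost surely on the support, for every sampling distribution.

**Corollary 1:** For $d\ge2$, the minima of $E_e$ and $E_m$ over $n$ continuous kernels and fixed positive convex coefficients are those in Eq. (1).

**Proof** Theorem 5 gives the lower bounds. Zero kernels attain the value $1$, and Theorem 6 attains $2d/n$ for $n\ge2d+1$. □

### 6.2 Two Boundary Cases

The restriction $d\ge2$ is necessary. On $[0,1]$, the kernel $1+\min\{x,x'\}$ gives piecewise linear interpolation. Taking every $K_p$ equal to it gives $E_e=E_m=0$.

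Cancellation does occur on finite domains. On two points $x,y$, put

$$K_\pm(x,x)=1,\qquad K_\pm(x,y)=\pm M,\qquad K_\pm(y,y)=M^2+1 .$$

Trained at $x$, the two members predict $\pm Mf(x)$ at $y$. Their average has Lebesgue constant at most one on every input set, however large $M$ is. Thus the stability of an ensemble does not in general bound that of its members, which is why Sect. 5.1 is needed.

## 7. Conclusion

For continuous kernels on a cube of dimension $d\ge2$, fixed coefficients and noise-free continuous targets, we determined the best worst-case limiting uniform error of both schemes. Combining kernels never improves on the zero predictor. Combining regressors can do so exactly when $n\ge2d+1$, and the optimal error is then $2d/n$. The gain cannot come from cancelling unstable members, since one strictly positive definite member makes the error infinite. It comes from degenerate kernels whose failures are arranged so that at most $d$ of them occur at any point. The corresponding limits for data-dependent coefficients and for mean-square error remain open.
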